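\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\scr}[1]{\mathcal{#1}}
\newcommand{\done}{\hfill\rule{.1in}{.1in}}

\title{\LARGE\bf A Short Convergence Proof for a Discrete-Time
Distributed Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle\thispagestyle{empty}

\begin{abstract}
A short proof is given of a result of Wang, Liu, Morse, and Anderson:
with suitable local gains and enough averaging steps between
measurements, their distributed observer estimates the state of a
jointly observable, input-free, discrete-time linear system at any
prescribed exponential rate, over any time-varying network which is
always strongly connected. The proof consists of one inner product,
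taken at the largest block of an eigenvector, and one scalar
recursion. Under the same assumptions, the same inner product gives a
closed-form number of averaging steps which suffices even if the
network changes at every step.
\end{abstract}

\section{Introduction}\label{intro}

In the distributed state estimation problem, each of $m$ agents
measures part of the output of a linear system and must recover the
whole state with the help of its neighbors. For constant networks the
problem can be solved by the methods of decentralized control
\cite{martins,wm}. Another approach, begun in \cite{kim} and
developed in \cite{han}, lets each agent estimate by itself what it
can observe and uses consensus for the rest. Wang, Liu, Morse, and
Anderson \cite{source} carried this approach over to discrete time by
placing $q$ averaging steps between successive measurements; see also
\cite{split}. Their main result is that, for a jointly observable
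system and a time-varying strongly connected network, any exponential
convergence rate can be achieved by taking $q$ large. The purpose of
this paper is to prove that result more simply, for the same observer
and with no added assumptions.

The difficulty lies in showing that averaging, followed by projection
on the agents' unobservable spaces, is a stable iteration. Two
arguments are given in \cite{source}, both after a change to block
triangular coordinates. The first builds a generalized Laplacian from
a Perron vector, finds its kernel by a second use of the
Perron--Frobenius Theorem, and deduces a Lyapunov inequality. The
second quotes a contraction result of Mou, Liu, and Morse \cite{mou},
whose proof expands matrix products into polynomials in the
projections. Stability also follows from more general convergence
theories, namely those of paracontractions \cite{fullmer} and of
recurrent averaging inequalities \cite{rai}. Closest to the present
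argument is that of Fullmer and Morse \cite{fullmer}, who use the
norm adopted below and examine the cases of equality along a long
composition of averaging maps and paracontractions.

It will be shown here that one step, applied to an eigenvector, is
enough. When a block of the eigenvalue equation is multiplied by the
corresponding block of the eigenvector, the projection disappears. At
the largest block, what is left expresses the eigenvalue as an average
of points of the unit disk. No Perron vector, Laplacian, Lyapunov
matrix, product expansion, or change of coordinates is needed.

The device of following an eigenvector's largest component through a
strongly connected graph is classical. It underlies Taussky's theorem
on diagonally dominant matrices \cite{taussky} and its block version
\cite{fv}. Those theorems require strict dominance in some row, and
here joint observability takes the place of that requirement. The
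separation of the error into observable and unobservable parts is
taken from \cite{kim,source}; for a recent continuous-time treatment
see \cite{koo}.

Notation is fixed in \S\ref{in}, and the problem is stated in
\S\ref{form}. The observer and the theorem appear in \S\ref{obs}. The
whole proof is in \S\ref{errors}. Finally \S\ref{switch}, on which
the proof does not depend, explains how to compute $q$.

\subsection{Norms and Projections}\label{in}

The Euclidean norm and its induced matrix norm are written $|\cdot|$.
A prime denotes transpose and a star conjugate transpose. For
$w=\text{column}\{w_1,\ldots,w_m\}$, with blocks in $\R^n$ or
$\mathbb{C}^n$, let
$$\|w\|=\max_i|w_i|,$$
and write $\|\cdot\|$ also for the induced matrix norm. Two textbook
facts will be used. First, the powers of a matrix tend to zero if its
eigenvalues all have modulus less than $1$. Second, if $Q$ has full
row rank, then the orthogonal projection on its kernel is the
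symmetric matrix $I-Q'(QQ')^{-1}Q$.

\section{Problem}\label{form}

There are $m>1$ agents, with labels in $\mathbf{m}=\{1,\ldots,m\}$.
At each event time $\tau=0,1,2,\ldots$, agent $i$ measures
$y_i(\tau)$, where
\begin{equation}\label{sys}
x(\tau+1)=Ax(\tau),\qquad y_i(\tau)=C_ix(\tau)
\end{equation}
and $x\in\R^n$. Let $\scr{V}_i=\bigcap_{k\ge0}\ker C_iA^k$ be agent
$i$'s unobservable space and $P_i$ the orthogonal projection on it.
The system is assumed to be {\em jointly observable}, which means that
\begin{equation}\label{jo}
\scr{V}_1\cap\cdots\cap\scr{V}_m=0.
\end{equation}

Let $\scr{G}$ be the finite set of strongly connected directed graphs
on $\mathbf{m}$ with a self-arc at every vertex. In any such graph,
$j$ is a {\em neighbor} of $i$ if there is an arc from $j$ to $i$.
The set of neighbors of $i$ in the graph under discussion is written
$\scr{N}_i$, and its size $m_i$. Between event times $\tau$ and
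$\tau+1$, each agent receives data from its neighbors in a graph
$\mathbb{N}(\tau)\in\scr{G}$, which may vary arbitrarily with $\tau$.
Given $\lambda\in(0,1)$, agent $i$ is to produce an estimate
$x_i(\tau)$ whose error $e_i(\tau)=x_i(\tau)-x(\tau)$ is
$O(\lambda^\tau)$.

\section{The Observer}\label{obs}

In the observer of \cite{source}, agent $i$ sets
$z_i(0,\tau)=x_i(\tau)$ and, using its neighbors in
$\mathbb{N}(\tau)$, computes
\begin{equation}\label{avg}
\begin{split}
z_i(k,\tau)={}&(I-P_i)z_i(k-1,\tau)\\
&+\frac{1}{m_i}P_i\sum_{j\in\scr{N}_i}z_j(k-1,\tau)
\end{split}
\end{equation}
for $k=1,\ldots,q$. Its next estimate is
\begin{equation}\label{est}
x_i(\tau+1)=(A+K_iC_i)z_i(q,\tau)-K_iy_i(\tau).
\end{equation}

To construct $K_i$, take a matrix $Q_i$ of full row rank with kernel
$\scr{V}_i$.\footnote{If $C_i=0$, then $Q_i$ has no rows and $K_i$
plays no role.} The equations $Q_iA=\bar A_iQ_i$ and
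$C_i=\bar C_iQ_i$ define an observable pair $(\bar C_i,\bar A_i)$.
By spectrum assignment there is a $\bar K_i$ for which the powers of
$G_i=\bar A_i+\bar K_i\bar C_i$ are $O(\lambda^\tau)$. Any $K_i$ with
$Q_iK_i=\bar K_i$ then satisfies
\begin{equation}\label{gain}
Q_i(A+K_iC_i)=G_iQ_i,\qquad |G_i^\tau|=O(\lambda^\tau).
\end{equation}

Write $e=\text{column}\{e_1,\ldots,e_m\}$. The main result of
\cite{source}, which is stated there in prose, is as follows.

\begin{theorem}\label{main}
Let (\ref{sys}) be jointly observable and let $0<\lambda<1$. There is
an integer $q_0$, depending only on $A$, the $C_i$, and $\lambda$,
with the following property. For every $q\ge q_0$ and all gains
satisfying (\ref{gain}), there is a constant $c$ such that
$$\|e(\tau)\|\le c\lambda^\tau\|e(0)\|,\qquad\tau\ge0,$$
for all initial states and all sequences
$\mathbb{N}(0),\mathbb{N}(1),\ldots$ in $\scr{G}$.
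\end{theorem}

\section{The Error Model}\label{errors}

Let $\bar A$, $P$, $Q$, and $G$ be the block diagonal matrices with
blocks $A+K_iC_i$, $P_i$, $Q_i$, and $G_i$ respectively. For
$\G\in\scr{G}$, let $W_\G$ be the matrix which averages over
neighbors in $\G$ and then projects:
$$(W_\G w)_i=\frac{1}{m_i}P_i\sum_{j\in\scr{N}_i}w_j .$$
Note that $PW_\G=W_\G$. Equation (\ref{avg}) still holds when
$x(\tau)$ is subtracted from every $z_j$. Therefore
\begin{equation}\label{error}
\begin{split}
e(\tau+1)&=F(\tau)e(\tau),\\
F(\tau)&=\bar A\,(I-P+W_{\mathbb{N}(\tau)})^q .
\end{split}
\end{equation}
The analysis of (\ref{error}) requires just one lemma.

\begin{lemma}\label{key}
If (\ref{jo}) holds and $\G\in\scr{G}$, then every eigenvalue of
$W_\G$ has modulus less than $1$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{key}:}
Suppose that $W_\G w=\mu w$ with $|\mu|\ge1$ and $\|w\|=1$. Then $w$
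is in the image of $W_\G$, so $P_jw_j=w_j$ for all $j$. Take any $i$
with $|w_i|=1$, and multiply the $i$th block of $\mu w=W_\G w$ by
$w_i^*$. Since $w_i^*P_i=w_i^*$, the result is
\begin{equation}\label{pair}
\mu=\frac{1}{m_i}\sum_{j\in\scr{N}_i}w_i^*w_j .
\end{equation}
The numbers $w_i^*w_j$ lie in the closed unit disk, and an average of
such numbers has modulus less than $1$ unless they are all equal. The
one with $j=i$ equals $1$, so they all do. Hence
$|w_j-w_i|^2=|w_j|^2-1\le0$; that is, $w_j=w_i$ for every neighbor
$j$ of $i$. The same reasoning now applies to these neighbors, so by
strong connectivity all blocks of $w$ are equal. Their common value
is fixed by every $P_j$, so its real and imaginary parts vanish by
(\ref{jo}). This contradicts $\|w\|=1$. \done

\medskip
\noindent{\bf Proof of Theorem \ref{main}:}
By Lemma \ref{key} and the finiteness of $\scr{G}$, there is a $q_0$
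such that for every $q\ge q_0$
\begin{equation}\label{test}
\gamma:=|A|\max_{\G\in\scr{G}}\|W_\G^qP\|<\lambda .
\end{equation}
Fix such a $q$, and split $e$ as $(I-P)e+Pe$.

Since $QP=0$ and $QW_\G=QPW_\G=0$, (\ref{gain}) gives $QF(\tau)=GQ$.
Thus $Qe(\tau)=G^\tau Qe(0)$. But $I-P=Q'(QQ')^{-1}Q$, so for some
constant $a$ independent of the graphs and of $e(0)$,
$$\|(I-P)e(\tau)\|\le a\lambda^\tau\|e(0)\| .$$

On the image of $P$, which $W_\G$ maps into itself, $I-P+W_\G$ agrees
with $W_\G$. On the same subspace $\bar A$ multiplies each block by
$A$, because $C_iP_i=0$. Therefore
$$\|F(\tau)P\|=\|\bar AW_{\mathbb{N}(\tau)}^qP\|\le\gamma .$$

Let $b$ be the largest of the finitely many possible values of
$\|F(\tau)\|$. Applying $F(\tau)$ to the two parts of $e(\tau)$ gives
\begin{equation}\label{rec}
\|e(\tau+1)\|\le\gamma\|e(\tau)\|+ab\lambda^\tau\|e(0)\| .
\end{equation}
Set $c=1+ab/(\lambda-\gamma)$. Then $c\ge1$ and
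$\gamma c+ab\le\lambda c$, so
$\|e(\tau)\|\le c\lambda^\tau\|e(0)\|$ by induction on $\tau$. \done

\section{Choosing $q$}\label{switch}

A suitable $q$ can be found either by a finite search or from a
formula.

\subsection{A Finite Search}

One may simply increase $q$ until (\ref{test}) holds. If the network
is constant, or is known to stay in a subset of $\scr{G}$, only the
graphs which can occur need be tested.

Other norms serve equally well. Suppose that the restrictions of the
$F(\tau)$ to the image of $P$ have induced norm at most
$\gamma<\lambda$ for some fixed norm $\nu$ on that subspace. The
proof above then applies with $\nu(Pe)+\|(I-P)e\|$ in place of
$\|e\|$. The tests proposed in \cite{source} are of this kind, since
the mixed matrix norm used there dominates the norm induced by
$\|\cdot\|$.\footnote{Those tests also allow $\gamma=\lambda$. This is
harmless if $G$ has spectral radius less than $\lambda$, for then
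$\lambda^\tau$ in (\ref{rec}) can be replaced by $\rho^\tau$ with
$\rho<\lambda$. In general the strict inequality cannot be dropped.
Take $m=2$, $n=q=1$, $A=2\lambda$, $C_1=1$, $C_2=0$, and
$K_1=-\lambda$. Then $\gamma=\lambda$ and
$e_2(\tau)=\lambda^\tau(e_2(0)+\tau e_1(0))$.}

\subsection{A Formula}

The search can be avoided by taking the inner product in (\ref{pair})
along a trajectory. Let $\sigma$ be the smallest eigenvalue of
$\frac1m\sum_{j}(I-P_j)$. Because of (\ref{jo}), $0<\sigma\le1$.

\begin{proposition}\label{rate}
If (\ref{jo}) holds and $\G_1,\ldots,\G_{m-1}\in\scr{G}$, then
$$\|W_{\G_{m-1}}\cdots W_{\G_1}P\|\le
\theta:=(1+\sigma m^{-m})^{-1/2}.$$
\end{proposition}

\medskip
Earlier rate bounds for this iteration include that of \cite{mou},
which uses $(m-1)^2$ factors and a maximum over products of
projections, and its improvement in \cite{lmnb}. Keeping account of
the squared length lost in averaging and projecting, as is done next,
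is a familiar technique in constrained consensus \cite{nop,nl}.

\medskip
\noindent{\bf Proof of Proposition \ref{rate}:}
Let $w(0)=Pv$ with $\|v\|\le1$, let $w(k)=W_{\G_k}w(k-1)$, and put
$d_i(k)=1-|w_i(k)|^2$. As in (\ref{pair}), $|w_i(k)|^2$ is the
average of $w_i(k)'w_j(k-1)$ over the neighbors $j$ of $i$ in $\G_k$.
Expanding the square therefore shows that
\begin{equation}\label{loss}
m_id_i(k)=\sum_{j\in\scr{N}_i}
\bigl(d_j(k-1)+|w_i(k)-w_j(k-1)|^2\bigr).
\end{equation}
Since all $d_i(0)\ge0$, it follows that all $d_i(k)\ge0$.

Fix $i$ and write $u=w_i(m-1)$. In any graph of $\scr{G}$, the
neighbors of a nonempty proper subset of $\mathbf{m}$ form a strictly
larger set. Working backward from $\{i\}$, one thus finds for each
$j\in\mathbf{m}$ a sequence $j=i_0,i_1,\ldots,i_{m-1}=i$ in which
$i_{k-1}$ is a neighbor of $i_k$ in $\G_k$. Put
$\delta_k=w_{i_k}(k)-w_{i_{k-1}}(k-1)$. Keeping one term of
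(\ref{loss}) gives
$$m\,d_{i_k}(k)\ge d_{i_{k-1}}(k-1)+|\delta_k|^2 .$$
Multiply by $m^k$, sum over $k=1,\ldots,m-1$, and use the
Cauchy--Schwarz inequality to get
$$m^m(1-|u|^2)\ge m\sum_k|\delta_k|^2\ge|u-w_j(0)|^2 .$$
The right side is at least $u'(I-P_j)u$ because $w_j(0)\in\scr{V}_j$.
Averaging over $j$ gives $m^m(1-|u|^2)\ge\sigma|u|^2$, so
$|u|\le\theta$. \done

\medskip
Since $PW_\G=W_\G$ and $\|W_\G\|\le1$, the proposition can be applied
to successive groups of $m-1$ factors. Thus
$\|W_{\G_q}\cdots W_{\G_1}P\|\le\theta^p$ whenever $q\ge p(m-1)$.
Moreover $\theta\le\exp(-\sigma m^{-m}/3)$, because
$\ln(1+s)\ge2s/3$ for $0\le s\le1/2$. It follows that (\ref{test})
holds for all $q\ge q_0$, where
\begin{equation}\label{formula}
q_0=(m-1)\left\lceil\frac{3m^m}{\sigma}
\ln\Bigl(1+\frac{|A|}{\lambda}\Bigr)\right\rceil .
\end{equation}

The same $q_0$ suffices if a different graph of $\scr{G}$ is used at
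each averaging step. In (\ref{error}) and in the proof of Theorem
\ref{main}, each $q$th power is then replaced by a product of $q$
factors. There are finitely many such products, the bound just
obtained gives (\ref{test}) for all of them, and nothing else changes.

\section{Concluding Remarks}

The convergence of the observer of \cite{source} rests on identity
(\ref{pair}). Strong connectivity spreads the largest block of an
undamped eigenvector to every agent, and joint observability then
forces that block to vanish. Formula (\ref{formula}) covers all
strongly connected directed graphs at once and grows rapidly with
$m$; for a known network, the test (\ref{test}) may give a far
smaller $q$. As in \cite{source}, the agents have been assumed to
update synchronously.

\end{document}
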